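# A Series Test for Individual Classification Rates under Margin Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blaschzyk and Steinwart derived learning rates for localized SVMs under three margin conditions and a rectifiable decision boundary. We determine how far any learning method can improve such rates when the distribution is fixed and the sample size grows. Let the input space be the unit ball of $\mathbb R^d$, $d\ge2$, let the margin-noise exponent $\beta$ and the noise exponent $q$ be positive and finite, and let the lower-control exponent $\zeta$ be positive. Put $\vartheta=\beta/(\beta+\min\{\zeta,\beta/(q+1)\}+d-1)$. Call a nonincreasing sequence $(\varepsilon_n)$ a lower rate if every method has, for some such distribution, expected excess risk at least of order $\varepsilon_n$ for all large $n$. We prove that this holds if and only if $\sum_n n^{-1}\varphi_d(n\varepsilon_n^{1/\vartheta})<\infty$, where $\varphi_2(b)=b^2$, $\varphi_3(b)=b/\log(e+1/b)$, and $\varphi_d(b)=b$ for $d\ge4$. In particular, one adaptive method learns every such distribution with rate $o(n^{-\vartheta})$, and no method has a larger exponent. The upper bound rests on a square function estimate for sets of finite perimeter. The lower bound holds even for Lipschitz graphs and a known marginal distribution, which is allowed to have atoms.

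## 1. Introduction

Margin conditions describe how much mass and how much label noise lie near the decision boundary. They yield fast classification rates without smoothness of the posterior probability and without a density, see (Mammen and Tsybakov, 1999) and (Steinwart and Christmann, 2008, Chap. 8). Blaschzyk and Steinwart (2018, 2022) combined them with a geometric assumption, namely that the decision boundary is $(d-1)$-rectifiable. For localized SVMs they state rates that reach
$$n^{-\frac{\beta(q+1)}{\beta(q+2)+(d-1)(q+1)}+\epsilon}\tag{1}$$
on part of the parameter range, for every $\epsilon>0$. Their theorem concerns one fixed distribution and all sufficiently large $n$.

A minimax lower bound does not tell how far such a statement can be improved, because its hard distribution changes with $n$. For rectifiable boundaries this distinction matters. A hard distribution for sample size $n$ has a boundary that is rough at one particular scale. Roughness costs surface area, and a fixed boundary has only a finite area to spend on all scales together.

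In this paper we quantify this effect exactly. For $d\ge2$, input space the unit ball, $0<\beta,q<\infty$ and $\zeta>0$, we characterize the sequences that are lower bounds on individual learning curves for all large $n$. The criterion is the convergence of a series. It shows that the best exponent is a number $\vartheta$ at least as large as the one in (1). It also determines the logarithmic term: $(n\log^a n)^{-\vartheta}$ is a lower rate exactly when $a>1/2$ for $d=2$, and exactly when $a>1$ for $d\ge3$.

Lower bounds for a fixed distribution were studied by Antos and Lugosi (1998), Antos et al. (2000), and Bousquet et al. (2021), typically for infinitely many $n$. Brown et al. (1997) showed that in function estimation the minimax rate can be beaten at every fixed parameter. That a rectifiable set is flat at most scales, in a square summable sense, goes back to Dorronsoro (1985) for graphs and to Jones (1990) for curves. Cheeger et al. (2011) used finite perimeter as a budget across scales. We are not aware of an earlier series test for classification rates.

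Section 2 contains notation and assumptions. Section 3.1 presents the results, and Section 3.2 compares them with known rates. The proofs are in Section 4, with auxiliary lemmas in the appendices.

## 2. Preliminaries

Let $d\ge2$ and $m:=d-1$. Let $X$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $P$ be a distribution on $X\times\{-1,1\}$ with $\operatorname{supp}P_X=X$ and $P_X(\partial X)=0$. Fix a version $\eta(x)=P(y=1|x)$, and let $X_1$, $X_{-1}$, $X_0$ be the sets where $\eta>1/2$, $\eta<1/2$, $\eta=1/2$. The distance to the decision boundary is $\Delta(x):=\operatorname{dist}(x,X_{\mp1})$ for $x\in X_{\pm1}$, and $\Delta:=0$ on $X_0$.

With $f^*:=\operatorname{sign}(2\eta-1)$ and $\operatorname{sign}0:=1$, the excess classification risk of $f:X\to\{-1,1\}$ is
$$\mathcal E_P(f)=\int_{\{f\ne f^*\}}|2\eta-1|\,dP_X .$$
A learning method measurably assigns a classifier $f_D$ to each dataset $D$. We write $D_n$ for the first $n$ terms of an i.i.d. sequence drawn from $P$. Lebesgue measure and cardinality are both denoted by $|\cdot|$, Hausdorff measure by $\mathcal H^m$, the perimeter by $\operatorname{Per}$, and the boundary relative to $X$ by $\partial_X$.

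We use the assumptions of Blaschzyk and Steinwart (2022).

**(M)** For $\beta,q\in(0,\infty)$ and $\zeta\in(0,\infty]$ there is a constant $c_M$ such that, for all $t>0$,
$$\int_{\{\Delta<t\}}|2\eta-1|\,dP_X\le c_Mt^\beta,\qquad P_X(|2\eta-1|<t)\le c_Mt^q,$$
and $\Delta^\zeta\le c_M|2\eta-1|$ holds $P_X$-almost surely. For $\zeta=\infty$ the last condition is dropped.

**(G)** We have $X_0=\partial_XX_1=\partial_XX_{-1}$ and $\mathcal H^m(X_0)>0$, and $X_0$ is a Lipschitz image of a bounded subset of $\mathbb R^m$.

For the upper bound the following consequence of **(G)** suffices.

**(G₀)** We have $X_0=\partial_XX_1=\partial_XX_{-1}$ and $\mathcal H^m(X_0)<\infty$.

Blaschzyk and Steinwart also admit $d=1$, smaller supports, and the endpoints $q\in\{0,\infty\}$, $\beta=\infty$, $\zeta=0$. We do not treat these cases.

We write
$$\xi:=\min\Big\{\zeta,\frac{\beta}{q+1}\Big\}\in(0,\beta),\qquad \Gamma:=\beta+\xi+m,\qquad \vartheta:=\frac\beta\Gamma ,$$
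and we define $\varphi=\varphi_d$ by $\varphi(0):=0$ and
$$\varphi(b):=\begin{cases}b^2,&d=2,\\ b/\log(e+1/b),&d=3,\\ b,&d\ge4.\end{cases}$$
This function is continuous and increasing, and it satisfies
$$\varphi(\lambda b)\le\lambda\varphi(b)\quad(\lambda\le1),\qquad \varphi(\lambda b)\le\lambda^2\varphi(b)\quad(\lambda\ge1).\tag{2}$$
In particular, $\varphi(b+b')\le4\varphi(b)+4\varphi(b')$. Constants $c,C>0$ may change from line to line. They never depend on the sample size or on the scale.

## 3. Classification Rates

### 3.1 Individual Learning Rates

Fix $d,\beta,q,\zeta$. A positive nonincreasing sequence $(\varepsilon_n)$ is a *lower rate* if for every learning method there is a $P$ satisfying **(M)** and **(G)** with
$$\liminf_{n\to\infty}\ \varepsilon_n^{-1}\,\mathbb E\,\mathcal E_P(f_{D_n})>0 .$$
We show that the lower rates are characterized by
$$\sum_{n=1}^\infty\frac1n\,\varphi\big(n\,\varepsilon_n^{1/\vartheta}\big)<\infty .\tag{3}$$

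We first describe the method that gives the upper bound. Let $\mathcal D_j$, $j\ge0$, be the set of half-open dyadic cubes of side $2^{-j}$ that meet $X$, and call $j$ their level. A classifier in $\mathcal F_N$ is specified by at most $N$ such cubes, of arbitrary levels and possibly nested, together with an affine function with rational coefficients for each cube. A point receives the sign of the function attached to the smallest chosen cube containing it, and the label $1$ if there is no such cube. This combines the wedgelets of Donoho (1999), see also (Binev et al., 2014), with the dyadic rings of Cohen et al. (1999).

For $n\ge2$, the *training validation rule* minimizes the empirical classification risk of the first $\lceil n/2\rceil$ observations over each of $\mathcal F_1,\dots,\mathcal F_n$. Among these $n$ classifiers it returns one with the fewest errors on the remaining observations. Ties are broken by a fixed enumeration, and for $n=1$ the rule returns $1$. It uses none of $\beta,q,\zeta$.

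**Theorem 1 (Upper bound).** *Let $P$ satisfy **(M)** and **(G₀)**, and let $f_D$ be the training validation rule. Then $\varepsilon_n:=\sup_{n'\ge n}\mathbb E\,\mathcal E_P(f_{D_{n'}})$ satisfies (3). In particular, $\varepsilon_n=o(n^{-\vartheta})$. Moreover, $\varepsilon_n\le Cn^{-\vartheta}$ for all $n$, where $C$ depends only on $d,\beta,q,\zeta,c_M$ and an upper bound on $\mathcal H^m(X_0)$.*

**Theorem 2 (Lower bound).** *Let $\beta,q\in(0,\infty)$ and $\zeta\in(0,\infty]$, and let $(\varepsilon_n)$ be a positive nonincreasing sequence satisfying (3). There is a probability measure $\mu$ on $X$ with the following property. For every learning method there is a $P$ with $P_X=\mu$ that satisfies **(M)** and **(G)** and for which, almost surely,*
$$\mathcal E_P(f_{D_n})\ge2\varepsilon_n\qquad\text{for all sufficiently large }n .$$
*Consequently, $\mathbb E\,\mathcal E_P(f_{D_n})\ge\varepsilon_n$ for all sufficiently large $n$. The decision boundary of $P$ is the graph of a $2$-Lipschitz function.*

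**Corollary 3 (Series test).** *A positive nonincreasing sequence is a lower rate if and only if it satisfies (3). The same holds with **(G₀)** in place of **(G)**.*

For example, let $\varepsilon_n=\big(n(\log n)^a(\log\log n)^b\big)^{-\vartheta}$ for large $n$. The test gives:

| dimension | $(\varepsilon_n)$ is a lower rate if and only if |
|---|---|
| $d=2$ | $a>1/2$, or $a=1/2$ and $b>1/2$ |
| $d=3$ | $a>1$, or $a=1$ and $b>0$ |
| $d\ge4$ | $a>1$, or $a=1$ and $b>1$ |

**Remark 4.** The sample sizes at which Theorem 1 gains over $n^{-\vartheta}$ depend on $P$. No method achieves $O(\delta_nn^{-\vartheta})$ for all $P$ with a fixed positive sequence $\delta_n\to0$. To see this, choose $n_1<n_2<\dots$ with $\sum_i\varphi(\delta_{n_i}^{1/(2\vartheta)})<\infty$. By (2), the sequence $\varepsilon_n:=\max\{\delta_{n_i}^{1/2}n_i^{-\vartheta}:n_i\ge n\}$ satisfies (3), so Theorem 2 applies to it.

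We explain informally where (3) comes from. To reach excess risk $\varepsilon=h^\beta$ one has to resolve the boundary at scale $h$. If $N$ independent binary decisions remain at this scale, about $n=Nh^{-\beta-\xi}$ observations are needed. Hence $b:=n\varepsilon^{1/\vartheta}=Nh^m$ measures the density of these decisions along the boundary.

Raising or lowering a flat surface by $h$ at $N$ evenly spaced points increases its area by about $\varphi(b)$. The cheapest perturbations are wide tents for $d=2$, logarithmic peaks for $d=3$, and narrow spikes for $d\ge4$. Condition (3) thus says that the total area is finite.

For arbitrary boundaries, this accounting is justified by the following estimate. Here $\gamma_{x,t}$ denotes the Gaussian measure with mean $x$ and covariance $tI_d$.

**Theorem 5 (Square function estimate).** *Let $E\subset\mathbb R^d$ be a bounded set of finite perimeter, and let $\delta(x,t):=\inf_H\gamma_{x,t}(E\triangle H)$, where $H$ ranges over all half-spaces. Then*
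$$\int_0^\infty\!\!\int_{\mathbb R^d}\delta(x,t)^2\,dx\,\frac{dt}{t^{3/2}}\le4\operatorname{Per}(E).$$

The proof follows the semigroup approach to Gaussian isoperimetry of Bakry and Ledoux (1996), see also (Mossel and Neeman, 2015). It measures the distance to a half-space by the barycenter deficit, as in (Eldan, 2015) and (Barchiesi et al., 2017).

### 3.2 Comparison of Rates

**Localized SVMs.** Blaschzyk and Steinwart (2022, Theorem 2 and Remark 3 of the arXiv version) state the rate (1) if $\beta/(q+1)\ge1+\max\{d,\zeta\}-d$, and a slower rate otherwise. Up to $\epsilon$, their exponent equals $\vartheta$ exactly when
$$1+\max\{d,\zeta\}-d\le\frac{\beta}{q+1}\le\zeta .$$
In this range Theorem 2 shows that no method improves the stated exponent. Outside it, Theorem 1 gives a polynomially faster rate. The case $\zeta=\infty$ shows that (1) is attainable with $\epsilon=0$ and without lower control.

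We compare with their exponents as stated and do not use their theorem. We could not verify one step of its proof in the arXiv version: far from the boundary, the constant of the oracle inequality depends on a variance constant that grows with $n$, but it is treated as fixed. ◀

**Histogram rule.** Suppose that $P_X(\Delta<t)\le Ct^\alpha$ and $|2\eta-1|\asymp\Delta^\zeta$, so that $\beta=\alpha+\zeta$ and $q=\alpha/\zeta$. On a cube, Blaschzyk and Steinwart (2018) obtain the exponent $(\alpha+\zeta)/(\alpha+2\zeta+d-\frac{\zeta}{1+\zeta})$, whereas $\vartheta=(\alpha+\zeta)/(\alpha+2\zeta+d-1)$. The distributions of Section 4.4 satisfy both conditions, so the series test is also exact for this smaller class on the ball. ◀

**Dyadic trees.** Scott and Nowak (2006) obtain nearly minimax rates under box-counting conditions on the boundary. Theorem 1 needs no such condition. For instance, **(G₀)** allows $X_0$ to consist of countably many small spheres and their accumulation point, and to have box dimension $d$. ◀

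**Lipschitz boundaries without noise.** For noiseless labels and $P_X(\Delta<t)\le Ct^\beta$ with $\beta\ge1$, García and Petersen (2025) prove the minimax lower bound $n^{-\beta/(\beta+d-1)}$. It matches an upper bound of Kim et al. (2021) up to logarithms. This exponent is the limit of $\vartheta$ as $\xi\to0$. Their hard distributions depend on $n$. ◀

## 4. Proofs

### 4.1 Proof of Main Results

The proofs use Theorems 8, 9 and 10, which are established in the next three subsections.

**Proof of Theorem 1.** Take $N_k$ and $f_k\in\mathcal F_{N_k}$, $k\ge3$, from Theorem 8. By **(M)** we have $\mathcal E_P(f_k)\le C2^{-k\beta}$. Put $\bar n_k:=C_0(N_k+k)2^{k(\beta+\xi)}$. If $C_0$ is large enough, then $N_k+\log n\le n2^{-k(\beta+\xi)}$ for all $n\ge\bar n_k$. Theorem 9 therefore gives
$$\varepsilon_n\le C_12^{-k\beta}\qquad\text{for all }n\ge\bar n_k .\tag{4}$$
By Theorem 8 and (2), $\sum_k\varphi(\bar n_k2^{-k\Gamma})<\infty$. Lemma 12 shows that $(\varepsilon_n/C_1)$ satisfies (3), and by (2) so does $(\varepsilon_n)$.

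The terms of (3) with index in $(n/2,n]$ add up to at least $\frac12\varphi(n\varepsilon_n^{1/\vartheta}/2)$. Hence $n\varepsilon_n^{1/\vartheta}\to0$. The uniform bound follows from (4) and $N_k\le C(1+\mathcal H^m(X_0))2^{km}$. ∎

**Proof of Theorem 2.** Let $\Lambda$ and $h_k=\Lambda^{-k}$ be as in Theorem 10, and put $b_k:=h_k^\Gamma\,|\{n:\varepsilon_n>h_k^\beta\}|$. By Lemma 12, $\sum_k\varphi(b_k)<\infty$. Choose $1\le\rho_k\to\infty$ with $\sum_k\rho_k^2\varphi(b_k)<\infty$, and define
$$t_k:=\sup_j2^{-|j-k|}(\rho_jb_j)^{1/m}.$$
Then $t_k>0$ and $t_{k+1}/t_k\in[1/2,2]$. By (2),
$$\sum_k\varphi(t_k^m)\le\sum_{k,j}2^{-m|j-k|}\rho_j^2\varphi(b_j)<\infty .$$
Take $\mu$, $c$ and $P$ from Theorem 10. For large $n$, let $k$ be the largest index with $\varepsilon_n\le h_{k+1}^\beta$. Since (3) implies $\varepsilon_n\to0$, we have $k\to\infty$ as $n\to\infty$. From $\varepsilon_n>h_{k+2}^\beta$ we get, for large $n$,
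$$n\le b_{k+2}h_{k+2}^{-\Gamma}\le4^m\Lambda^{2\Gamma}\rho_{k+2}^{-1}\,t_k^mh_k^{-\Gamma}\le c\,t_k^mh_k^{-\Gamma}.$$
Thus, almost surely, $\mathcal E_P(f_{D_n})\ge h_k^\beta/8\ge2h_{k+1}^\beta\ge2\varepsilon_n$ for all large $n$. In particular, the probability that $\mathcal E_P(f_{D_n})\ge2\varepsilon_n$ tends to one, which gives the bound in expectation. ∎

**Proof of Corollary 3.** Theorem 2 shows that (3) is sufficient. Conversely, apply the definition of a lower rate to the training validation rule. A lower rate is then eventually bounded by a multiple of one of the sequences in Theorem 1, and so it satisfies (3) by (2). ∎

### 4.2 Bounds on the Approximation Error

**Proof of Theorem 5.** We may assume $|E|>0$. Let $\Phi$ be the standard normal distribution function and $I:=\Phi'\circ\Phi^{-1}$, so that $I'=-\Phi^{-1}$ and $I''=-1/I$. Define
$$u(x,t):=\gamma_{x,t}(E)\in(0,1),\qquad F(t):=t^{-1/2}\int_{\mathbb R^d}I(u(x,t))\,dx .$$
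Write $\gamma:=\gamma_{0,1}$ and $A:=(E-x)/\sqrt t$, so that $u=\gamma(A)$.

The Gaussian isoperimetric inequality states that $I(\gamma(A))$ is at most the $\mathcal H^m$-integral of the density of $\gamma$ over the reduced boundary of $A$, see e.g. (Barchiesi et al., 2017). If $p_t$ denotes the density of $\gamma_{0,t}$, this reads
$$I(u(x,t))\le\sqrt t\int_{\partial^*E}p_t(y-x)\,d\mathcal H^m(y).$$
Integration over $x$ gives $0\le F(t)\le\operatorname{Per}(E)$.

Next, $\sqrt t\,\nabla u=\int_Az\,d\gamma(z)$. Choose a unit vector $\nu$ with $\nu\cdot\nabla u=\|\nabla u\|$, and choose $s$ such that $H:=\{z:\nu\cdot z\ge s\}$ has $\gamma(H)=u$. Since $\int_H\nu\cdot z\,d\gamma=I(u)$, we obtain
$$I(u)-\sqrt t\,\|\nabla u\|=\int(\mathbf 1_H-\mathbf 1_A)(\nu\cdot z-s)\,d\gamma=\int_{A\triangle H}|\nu\cdot z-s|\,d\gamma\ge\tfrac12\delta(x,t)^2 .\tag{5}$$
For the last step note that $\gamma(|\nu\cdot z-s|\le r)\le r$, so the integral is at least $\int_0^\infty(\gamma(A\triangle H)-r)_+\,dr$.

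Locally uniformly in $t$, the function $u$ and its derivatives have Gaussian decay in $x$, and $|\Phi^{-1}(u)|\le C(1+\|x\|)$. We may therefore differentiate under the integral and integrate by parts. From $\partial_tu=\frac12\operatorname{div}\nabla u$ we get $\frac{d}{dt}\int I(u)\,dx=\frac12\int\|\nabla u\|^2/I(u)\,dx$. By (5), which includes $\sqrt t\|\nabla u\|\le I(u)$,
$$-F'(t)=\frac1{2t^{3/2}}\int\Big(I(u)-\frac{t\|\nabla u\|^2}{I(u)}\Big)dx\ge\frac1{2t^{3/2}}\int\big(I(u)-\sqrt t\|\nabla u\|\big)dx\ge\frac1{4t^{3/2}}\int\delta(x,t)^2dx .$$
Integration over $t$ completes the proof. ∎

We now transfer this estimate to the dyadic tree. Let $V(v)$ be the fraction of the ball $B(0,2)$ that lies in $\{z_1\le v\}$. Let $W:[0,1]\to[-1,1]$ be the inverse of $V|_{[-1,1]}$, extended by the constants $\pm1$. It is Lipschitz. For a measurable set $E$ define
$$s_j^E(x):=2^{-j}\,W\Big(\frac{|E\cap B(x,2^{1-j})|}{|B(x,2^{1-j})|}\Big),$$
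and let $[v]_j$ denote $v$ clipped to $[-2^{-j},2^{-j}]$. If $H=\{A\ge0\}$ for an affine function $A$ with $\|\nabla A\|=1$, then $s_j^H=[A]_j$.

**Lemma 6.** *Let $E$ be a bounded set of finite perimeter. For all $j\ge0$ and $Q\in\mathcal D_j$ there are an affine function $A_Q$ and a weight $a_Q\in[0,3\cdot2^{-j}]$ such that*
$$|s_j^E-[A_Q]_j|+|s_{j+1}^E-[A_Q]_{j+1}|\le a_Q\quad\text{on }Q.\tag{6}$$
*With $K:=C_d\operatorname{Per}(E)$, the weights satisfy*
$$|\{Q\in\mathcal D_j:a_Q>0\}|\le K2^{jm},\qquad\sum_{j\ge0}2^{-j(m-2)}\sum_{Q\in\mathcal D_j}a_Q^2\le K.\tag{7}$$

**Proof.** Put $\ell:=2^{-j}$, and let $B_Q$ be the ball of radius $(2+\sqrt d)\ell$ around the center of $Q$. Once $A_Q$ is chosen, we let $a_Q$ be the supremum over $Q$ of the left side of (6). It is at most $3\ell$.

If $|B_Q\setminus E|\le V(-1)|B(0,\ell)|$, then $A_Q:=1$ gives $a_Q=0$. If $|B_Q\cap E|$ satisfies this bound, $A_Q:=-1$ gives $a_Q=0$. For every remaining cube, the relative isoperimetric inequality shows that $E$ has perimeter at least $c\ell^m$ in $B_Q$. The balls of one level have bounded overlap, which proves the first part of (7).

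For a remaining cube choose $H_Q=\{A_Q\ge0\}$, $\|\nabla A_Q\|=1$, to minimize $|(E\triangle H_Q)\cap B_Q|$. For $(x,t)\in R_Q:=Q\times[\ell^2,4\ell^2)$, the density of $\gamma_{x,t}$ is at least $c\ell^{-d}$ on $B_Q$. Since $W$ is Lipschitz,
$$a_Q\le C\ell^{1-d}|(E\triangle H_Q)\cap B_Q|\le C\ell\,\delta(x,t)\qquad\text{for }(x,t)\in R_Q .$$
The sets $R_Q$ are disjoint, and $\int_{R_Q}t^{-3/2}dx\,dt=\ell^m$. The second part of (7) now follows from Theorem 5. ∎

A *chain* is a decreasing sequence of dyadic cubes of consecutive levels. A *$k$-cut* is a set $\mathcal C$ of cubes of level less than $k$ such that every chain $Q_j\supset\dots\supset Q_{k-1}$ that ends at level $k-1$ and contains no member of $\mathcal C$ has total weight less than $2^{-k}$. By (7), the cubes of level less than $k$ with positive weight form a $k$-cut of size at most $K2^{km}$.

**Lemma 7.** *For the weights of Lemma 6, let $M_k$ be the smallest size of a $k$-cut. Then $\sum_k\varphi(M_k2^{-km})<\infty$.*

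**Proof.** It suffices to construct cuts $\mathcal C_k$ for large $k$. Write $h:=2^{-k}$ and
$$e_j:=2^{-j(m-2)}\sum_{Q\in\mathcal D_j}a_Q^2,\qquad\bar e_j:=2^{-j/2}+\sum_{i\ge0}2^{-|i-j|/2}e_i .$$
Then $\sum_j\bar e_j<\infty$ and $\bar e_{j+1}/\bar e_j\in[2^{-1/2},2^{1/2}]$.

*Case $m\ge3$.* Let $\mathcal C_k$ consist of the cubes of side $\ell_Q>h$ with $a_Q\ge\frac h6(h/\ell_Q)^{1/4}$. This is a $k$-cut because $\sum_{i\ge1}2^{-i/4}<6$. A cube belongs to $\mathcal C_k$ only if $2^{-k}\le(6a_Q/\ell_Q)^{4/5}\ell_Q$. Since $4m/5\ge2$ and $a_Q\le3\ell_Q$, (7) gives
$$\sum_k|\mathcal C_k|2^{-km}\le C\sum_Q(a_Q/\ell_Q)^{4m/5}\ell_Q^m\le C\sum_Qa_Q^2\ell_Q^{m-2}<\infty .$$

*Case $m=1$.* Consecutive terms of the sequence $2^j\bar e_j^{-1/2}$ have ratios in $[2^{3/4},2^{5/4}]$. Let $j=j(k)$ be the largest index with $2^j\bar e_j^{-1/2}\le2^k$. For large $k$ we have $j<k$ and $2^{j-k}\asymp\bar e_j^{1/2}$, and the map $k\mapsto j(k)$ is at most two-to-one.

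Let $\mathcal C_k$ contain all cubes of level less than $j$ with positive weight. For $j\le i<k$, add the cubes of level $i$ with $a_Q\ge\frac h72^{-(i-j)/4}$. This is a $k$-cut because $\sum_{i\ge0}2^{-i/4}<7$. By Chebyshev's inequality,
$$h|\mathcal C_k|\le K2^{j-k}+49h^{-1}\sum_{i\ge j}2^{(i-j)/2}2^{-i}e_i\le K2^{j-k}+49\cdot2^{k-j}\bar e_j\le C\bar e_j^{1/2}.$$
Hence $\sum_k(2^{-k}|\mathcal C_k|)^2<\infty$.

*Case $m=2$.* Put $J_k:=\frac12\log_2(1/\bar e_k)$ and $\tau_k:=h/(2J_k)$. We have $J_k\to\infty$, $J_k\le k/4$ and $|J_{k+1}-J_k|\le1/4$. Thus $\tau_{k+1}\le\frac23\tau_k$ for large $k$.

First put into $\mathcal C_k$ all cubes of level less than $k-J_k$ with positive weight. There are at most $C4^k\bar e_k$ of them. At most $J_k$ levels below $k$ remain. Call a cube on one of these levels *heavy* if $a_Q\ge\tau_k$. The other cubes on these levels contribute less than $h/2$ to any chain.

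Go through the remaining levels from the finest to the coarsest. Add a cube $Q$ to $\mathcal C_k$ if there is a chain that starts at $Q$, avoids the cubes added so far, and whose heavy cubes have total weight at least $h/2$. The result is a $k$-cut.

The chains that witness different additions are disjoint, since otherwise the later chain would pass through the first cube of the earlier one. Therefore
$$h^2|\mathcal C_k|\le C\bar e_k+2S_k,\qquad S_k:=h\sum_{Q\text{ heavy}}a_Q .$$
We bound $S_k$ in two ways. The geometric decay of $\tau_k$ gives
$$\sum_k\frac{S_k}{J_k}\le2\sum_Qa_Q\sum_{k:\,\tau_k\le a_Q}\tau_k\le6\sum_Qa_Q^2<\infty .$$
Since $a_Q\le a_Q^2/\tau_k$ for heavy cubes, we also have
$$S_k\le2J_k\sum_{k-J_k\le i<k}e_i\le2J_k2^{J_k/2}\bar e_k=2J_k2^{-3J_k/2}.$$
The second bound yields $\varphi(S_k)\le2S_k/J_k$ for large $k$. The first bound and (2) then give $\sum_k\varphi(4^{-k}|\mathcal C_k|)<\infty$. ∎

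**Theorem 8 (Approximation error).** *Assume **(G₀)**. For each $k\ge3$ there are $N_k\le C_d(1+\mathcal H^m(X_0))2^{km}$ and $f_k\in\mathcal F_{N_k}$ such that $f_k=f^*$ on $\{\Delta>2\sqrt d\,2^{-k}\}$, and*
$$\sum_k\varphi(N_k2^{-km})<\infty .$$

**Proof.** We first extend $X_1$ beyond $X$. On the open ball of radius $3/2$ define $T(y):=y$ for $y\in X$ and $T(y):=(2-\|y\|)y/\|y\|$ otherwise. For $x\in X$ and $y\notin X$,
$$\|y-x\|^2-\|T(y)-x\|^2=4(\|y\|-1)\big(1-x\cdot y/\|y\|\big)\ge0 .\tag{8}$$
The set $E:=T^{-1}(X_1)$ is open. Its boundary lies in the union of $T^{-1}(X_0)$ and the sphere of radius $3/2$. The set $T^{-1}(X_0)$ consists of $X_0$ and a Lipschitz image of a subset of $X_0$. Hence $\operatorname{Per}(E)\le\mathcal H^m(\partial E)\le C_d(1+\mathcal H^m(X_0))$, see (Ambrosio et al., 2000, Prop. 3.62).

Call $x\in X$ *far* if $\Delta(x)>2\sqrt d\,2^{-k}$. For a far point, (8) shows that $B(x,2^{1-k})$ lies, up to a null set, in $E$ if $x\in X_1$ and in its complement if $x\in X_{-1}$. Thus $s_k^E(x)=2^{-k}f^*(x)$.

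Apply Lemmas 6 and 7 to $E$, and take a smallest $k$-cut $\mathcal C$. Choose all cubes of level $0$ and all children of members of $\mathcal C$. These are at most $N_k:=3^d+2^dM_k$ cubes. To a chosen cube $Q$ of level less than $k$ attach $A_Q$. In a cube of level $k$ all far points have the same Bayes label, and we attach this constant, or $1$ if there is no far point.

Let $x$ be far, let $Q_i\in\mathcal D_i$ be the cubes containing $x$, and let $Q_j$ be the smallest chosen one. If $j=k$, then $x$ is labelled correctly. Otherwise none of $Q_j,\dots,Q_{k-1}$ belongs to $\mathcal C$. Clipping is $1$-Lipschitz, so (6) gives
$$|[A_{Q_j}(x)]_k-[s_{j+1}^E(x)]_k|\le a_{Q_j},\qquad|[s_i^E(x)]_k-[s_{i+1}^E(x)]_k|\le a_{Q_i}\quad(j<i<k).$$
Summing these inequalities, we find
$$|[A_{Q_j}(x)]_k-2^{-k}f^*(x)|\le\sum_{i=j}^{k-1}a_{Q_i}<2^{-k}.$$
Hence $f^*(x)A_{Q_j}(x)>0$. There are only finitely many chains, so this holds with a uniform margin, and the coefficients can be made rational. ∎

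### 4.3 An Oracle Inequality without Logarithmic Loss

An additional logarithm in the stochastic error would destroy (3). We avoid it by splitting $X$ according to the noise level.

For a countable function class $\mathcal G$, let $\operatorname{Rad}_l(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}|\frac1l\sum_{i\le l}\sigma_ig(x_i,y_i)|$, where the $\sigma_i$ are independent uniform signs. Write $Pg$ and $P_lg$ for the expectation and the empirical mean. We use three known results.

**(R1)** Let a countable class of subsets of $Z\subset X$ have VC dimension at most $v$, where $v\ge1$, and let each member have probability at most $s$. With $L:=\log(e+P_X(Z)/s)$, the indicator functions satisfy $\operatorname{Rad}_l\le C(\sqrt{vsL/l}+vL/l)$. This is (Chernozhukov et al., 2014, Cor. 5.1) with envelope $\mathbf 1_Z$, combined with the covering bound of Haussler (1995).

**(R2)** Let $\tau\in(0,1]$, and suppose that $|g|\le1$ and $Pg^2\le Pg/\tau$ for all $g\in\mathcal G$. If $\operatorname{Rad}_l(\{g:Pg\le\delta\})\le\sqrt{\delta\delta_*}$ for all $\delta\ge\delta_*$, then $\mathbb E\sup_g(Pg-2P_lg)\le C(\delta_*+1/(l\tau))$. This is the integrated form of (Bartlett et al., 2005, Theorem 3.3) with $T(g)=Pg/\tau$.

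**(R3)** Let $\theta\in[0,1]$, and suppose that $P_X(f\ne f^*)\le C'\mathcal E_P(f)^\theta$ for all $f$ in a finite set $\mathcal F$. An empirical risk minimizer over $\mathcal F$ based on $l$ observations then has expected excess risk at most $6\min_{\mathcal F}\mathcal E_P+C(\log(1+|\mathcal F|)/l)^{1/(2-\theta)}$, where $C$ depends on $C'$. This is the integrated form of (Steinwart and Christmann, 2008, Theorem 7.2).

**Theorem 9 (Oracle inequality).** *Assume **(M)**. Let $h\in(0,1]$, $n\ge2$ and $N\ge1$ satisfy $N+\log n\le nh^{\beta+\xi}$. Then the training validation rule satisfies*
$$\mathbb E\,\mathcal E_P(f_{D_n})\le C\Big(h^\beta+\inf_{f\in\mathcal F_N}\mathcal E_P(f)\Big),$$
*where $C$ depends only on $d,\beta,q,\zeta,c_M$.*

**Proof.** Put $l:=\lceil n/2\rceil$, $\tau:=h^\xi$ and $\varepsilon:=h^\beta$, so that $N/(l\tau)\le2\varepsilon$. The excess loss of $f$ is $g_f(x,y):=yf^*(x)\mathbf 1_{\{f\ne f^*\}}(x)$, and $Pg_f=\mathcal E_P(f)$. Partition $X$ into
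$$Z_0:=\{|2\eta-1|\le\tau\},\qquad Z_i:=\{2^{i-1}\tau<|2\eta-1|\le2^i\tau\},\quad1\le i\le\log_2(2/\tau).$$
Lemma 11 gives $P_X(Z_i)\le C2^{i(\beta/\xi-1)}\varepsilon/\tau$. By Lemma 13, the sets $\{f\ne f^*\}\cap Z_i$, $f\in\mathcal F_N$, have VC dimension at most $CN$. The factor $yf^*(x)$ does not affect Rademacher averages.

On $Z_0$ we have $P(g_f\mathbf 1_{Z_0})\le\tau P_X(Z_0)\le C\varepsilon$. Symmetrization and **(R1)** with $s=C\varepsilon/\tau$ give
$$\mathbb E\sup_{f\in\mathcal F_N}|(P-P_l)(g_f\mathbf 1_{Z_0})|\le C\Big(\sqrt{\frac{N\varepsilon}{l\tau}}+\frac Nl\Big)\le C\varepsilon .$$

The functions $g=g_f\mathbf 1_{X\setminus Z_0}$ satisfy $Pg^2\le Pg/\tau$. If $Pg\le\delta$, then $\{f\ne f^*\}\cap Z_i$ has probability at most $s_i:=2^{1-i}\delta/\tau$. For $\delta\ge\varepsilon$ we have $\log(e+P_X(Z_i)/s_i)\le Ci$. Applying **(R1)** on each $Z_i$, we obtain
$$\operatorname{Rad}_l(\{g:Pg\le\delta\})\le C\sum_{1\le i\le\log_2(2/\tau)}\Big(\sqrt{\frac{i\,N\delta}{2^il\tau}}+\frac{iN}l\Big)\le C\Big(\sqrt{\frac{N\delta}{l\tau}}+\frac N{l\tau}\Big)\le C\sqrt{\varepsilon\delta}.$$
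So **(R2)** applies with $\delta_*=C\varepsilon$.

The two parts together give $\mathbb E\sup_{f\in\mathcal F_N}(Pg_f-2P_lg_f)\le C\varepsilon$. Hence the empirical risk minimizer over $\mathcal F_N$ has expected excess risk at most $2\inf_{\mathcal F_N}\mathcal E_P+C\varepsilon$. It is one of the $n$ candidates, because $N\le n$.

It remains to treat the validation step. Lemma 11 gives $P_X(f\ne f^*)\le\mathcal E_P(f)/t+Ct^{\beta/\xi-1}$ for all $t>0$. Optimizing over $t$ verifies the hypothesis of **(R3)** with $\theta=1-\xi/\beta$. We apply **(R3)** conditionally on the first $l$ observations. Its remainder term is at most $C(\log n/n)^{\beta/(\beta+\xi)}\le C\varepsilon$. ∎

### 4.4 Distributions That Are Hard at Every Scale

We add bumps with random signs to a graph at all scales, and we place mass where these signs decide the label. The main difficulty is that the mass used at fine scales lies very close to the boundary. Its location could therefore reveal the coarser signs.

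We prevent this by placing mass near every position that the boundary could have taken. The bumps are arranged so that these positions form a thin Cantor set on each vertical line. The additional mass is then compatible with **(M)**.

**Theorem 10.** *There is a $\Lambda>1$, depending only on $d,\beta,q,\zeta$ and satisfying $\Lambda^\beta\ge16$, such that the following holds with $h_k:=\Lambda^{-k}$. Let $t_k>0$ satisfy $t_{k+1}/t_k\in[1/2,2]$ and $\sum_k\varphi(t_k^m)<\infty$. Then there are a probability measure $\mu$ and $c>0$ such that for every learning method some $P$ has these properties:*

1. *$P_X=\mu$, **(M)** and **(G)** hold, and $X_0$ is the graph of a $2$-Lipschitz function.*
2. *Almost surely, for all large $k$ and all $n\le c\,t_k^mh_k^{-\Gamma}$, we have $\mathcal E_P(f_{D_n})\ge h_k^\beta/8$.*

**Proof.** Put $\alpha:=\beta-\xi>0$ and $\Lambda:=L^2$, where $L\ge5$ satisfies $\Lambda^\alpha\ge18$ and is large in terms of $d$. Write $x=(x',x_d)$, and let $S:=[0,s]^m$ with $s:=1/(2\sqrt d)$. Only levels $k\ge k_0$ are used, where $k_0\ge1$ is sufficiently large.

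Since $h_k/t_k\to0$, we can increase each $t_k$ by a factor of at most $2$ so that $s$ is an integer multiple of $\ell_k:=h_k/t_k$. Then
$$\ell_k/\ell_i\le(4/\Lambda)^{k-i}\qquad(i<k).$$
Divide $S$ into $N_k:=(s/\ell_k)^m$ cubes of side $\ell_k$, called the *cells* of level $k$.

*Step 1: The bumps.* For a cell $Q$ of level $k$ with center $z_Q$, define
$$\psi_Q(x'):=h_k\,w_{t_k}\big(\|x'-z_Q\|_\infty/\ell_k\big),$$
with the profile $w_t$ of Lemma 14. This function is supported in $Q$ and has its maximum $h_k$ at $z_Q$. Almost everywhere on $\{\psi_Q>0\}$ we have $t_k\le\|\nabla\psi_Q\|\le1$.

Let $K_Q\subset Q$ consist of $\partial Q$, the sup-norm spheres around $z_Q$ that correspond to breakpoints of the profile, and the points at which two coordinates of $x'-z_Q$ have equal modulus. Then $\psi_Q$ is locally affine off $K_Q$. For $r\le\ell_k$, the $r$-neighborhood of $K_Q$ has volume at most $Cr\ell_k^{m-1}$. For $m=2$, where the number of spheres is unbounded, this holds because their radii sum to at most $\ell_k$ and those of radius below $r$ lie in one square of side $2r$.

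Let $K_i$ be the union of the sets $K_Q$ of level $i$. Call a cell $Q$ of level $k$ *admissible* if
$$\operatorname{dist}(Q,K_i)>r_{ik}:=L(4/\Lambda)^{k-i}\ell_i\qquad\text{for all }k_0\le i<k .$$
A cell that violates this condition for $i$ lies in the $(r_{ik}+\sqrt m\,\ell_k)$-neighborhood of $K_i$. The fraction of inadmissible cells is thus at most $CL\sum_{j\ge1}(4/\Lambda)^j$, which is at most $1/4$ for large $L$.

Let $\psi_k$ be the sum of the $\psi_Q$ over the admissible cells of level $k$. If $Q$ is admissible of level $k$ and $i<k$, then $\psi_i$ is affine and nonnegative on the $r_{ik}$-neighborhood of $Q$. It either vanishes there or has slope at least $t_i$. Since $t_ir_{ik}\ge Lh_k$, we conclude that
$$\psi_i\text{ is affine on }Q,\quad\text{and either }\psi_i=0\text{ on }Q\text{ or }\psi_i\ge Lh_k\text{ on }Q.\tag{9}$$
In particular, at each point the nonzero terms of $\psi_{k_0},\psi_{k_0+1},\dots$ decrease by a factor of at least $L$ from one to the next.

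*Step 2: The marginal distribution.* For an admissible cell $Q$ of level $j$, let
$$Y_Q:=\Big\{\sum_{k_0\le i<j}\omega_i\psi_i(z_Q):\ \omega_i\in\{-1,0,1\}\Big\}.$$
By (9), the $r$-th smallest nonzero number among these $\psi_i(z_Q)$ is at least $L^rh_j$. If $v$ is the largest nonzero number at which the coefficients of two sums differ, then the sums differ by at least $v-2v/(L-1)\ge v/2$.

Two sums in a common interval of length $h_k$, $k\le j$, therefore have equal coefficients at all $v>2h_k=2L^{2(j-k)}h_j$. This leaves at most $2(j-k)$ free coefficients. Thus
$$Y_Q\text{ is }\tfrac L2h_j\text{-separated, and an interval of length }h_k\text{ contains at most }9^{j-k}\text{ of its points.}\tag{10}$$

For each admissible $Q$ of level $j$ and each $y\in Y_Q$, put an atom of mass $h_j^\alpha/N_j$ at $(z_Q,y+h_j/2)$. These atoms lie in the interior of $X$, and their total mass is at most $\sum_{j\ge1}3^jh_j^\alpha\le1/5$.

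Next consider
$$\mathcal K:=\Big\{\Big(x',\sum_{i\ge k_0}\omega_i\psi_i(x')\Big):\ \|x'\|\le1,\ \omega_i\in\{-1,0,1\}\Big\}.$$
This set is compact. It is a null set, since each vertical fiber is covered by $3^k$ intervals of length $4h_{k+1}$, for every $k\geq k_0$. Distribute the remaining mass on $X$ with density proportional to $\operatorname{dist}(x,\mathcal K)^\alpha$. The resulting probability measure $\mu$ has support $X$ and satisfies $\mu(\partial X)=0$.

*Step 3: The random boundary.* Attach independent uniform signs $\sigma_Q$ to all cells, and put $F_{k_0-1}:=0$. Given $F_{k-1}$, its gradient is constant on each admissible cell of level $k$, by (9) and because such a cell lies in a single cell of each earlier level. Let $\mathcal A_k$ be the set of admissible cells of level $k$ on which $\|\nabla F_{k-1}\|\le1$, and put
$$F_k:=F_{k-1}+\sum_{Q\in\mathcal A_k}\sigma_Q\psi_Q .$$
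Each $F_k$ is $2$-Lipschitz. So is the limit $F$, and $|F-F_k|\le2h_{k+1}\le h_k/8$.

Up to null sets, the sets $U_k:=\{\|\nabla F_k\|>1\}$ increase with $k$. The increments of $\nabla F_k$ are conditionally centered. By Lemma 14, for $k_0$ large,
$$\mathbb E|U_k|\le\mathbb E\int\|\nabla F_k\|^2\le\sum_{i\ge k_0}\int\|\nabla\psi_i\|^2\le C|S|\sum_{i\ge k_0}\varphi(t_i^m)\le|S|/8 .$$
With probability at least $1/2$ we therefore have $|\bigcup_kU_k|\le|S|/4$. An admissible cell of level $k$ outside $\mathcal A_k$ lies in $U_{k-1}$. Hence, with probability at least $1/2$,
$$|\mathcal A_k|\ge N_k/2\qquad\text{for all }k\ge k_0 .\tag{11}$$

*Step 4: The labels.* Let $\kappa(x)$ be the smallest $k\ge k_0$ with $|x_d-F_k(x')|\ge h_k/4$. It is finite exactly off the graph of $F$. Define $P_\sigma$ by the marginal $\mu$ and
$$2\eta(x)-1:=h_{\kappa(x)}^\xi\operatorname{sign}(x_d-F(x')),$$
with $\eta:=1/2$ on the graph. Then **(G)** holds.

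If $\kappa(x)=k$, then $x_d-F(x')$ has the same sign as $x_d-F_k(x')$, and $h_k/8\le|x_d-F(x')|\le Ch_k$. Since $F$ is $2$-Lipschitz and $(x',F(x'))\in X$, it follows that
$$h_{\kappa}/24\le\Delta\le Ch_{\kappa}.\tag{12}$$

Let $Z_k:=\{\kappa\ge k\}$. We claim that
$$\mu(Z_k)\le Ch_k^\alpha,\tag{13}$$
with $C$ independent of the signs. We may assume $k>k_0$. For an admissible cell $Q$ of level $j$ we have $F_j(z_Q)\in Y_Q+\{-h_j,0,h_j\}$. By (10), every atom of level $j$ has vertical distance at least $h_j/2$ from the graph of $F_j$, and so $\kappa\le j$ there.

Thus $Z_k$ contains only atoms of levels $j\ge k$. Moreover, $|x_d-F_{k-1}(x')|<h_{k-1}/4$ on $Z_k$. By (10), the atoms in $Z_k$ have mass at most
$$\sum_{j\ge k}9^{j-k+1}h_j^\alpha\le18h_k^\alpha .$$
The density part contributes at most $Ch_{k-1}^\alpha$, because $(x',F_{k-1}(x'))\in\mathcal K$. This proves (13).

By (12) and (13), $|2\eta-1|\asymp\Delta^\xi$ and $\mu(\Delta<t)\le Ct^\alpha$. Since $\alpha+\xi=\beta$, $\alpha/\xi\ge q$ and $\xi\le\zeta$, every $P_\sigma$ satisfies **(M)**.

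*Step 5: The signs cannot be learned.* Fix a learning method, $k$ and $n$. For $Q\in\mathcal A_k$ consider the atom
$$x_Q:=\big(z_Q,\ F_{k-1}(z_Q)+h_k/2\big).$$
For $k_0\le i<k$, its vertical distance from the graph of $F_i$ is at most $2h_{i+1}<h_i/4$. Hence $\kappa(x_Q)=k$ and $f^*(x_Q)=-\sigma_Q$. It follows that
$$\mathcal E_{P_\sigma}(f_{D_n})\ge\frac{h_k^\beta}{N_k}\,\big|\{Q\in\mathcal A_k:f_{D_n}(x_Q)=\sigma_Q\}\big| .\tag{14}$$
Let $G_{k,n}$ be the event that $|\mathcal A_k|\ge N_k/2$ and the count in (14) is at most $|\mathcal A_k|/4$.

Condition on the signs of the levels less than $k$. They determine $\mathcal A_k$, the points $x_Q$, the set $Z_k$, and the restriction of $\eta$ to $X\setminus Z_k$. Let $P^0$ have marginal $\mu$, this posterior probability off $Z_k$, and posterior probability $1/2$ on $Z_k$.

If the data are drawn from $P^0$, they are independent of the remaining signs. By Hoeffding's inequality, $G_{k,n}$ then has probability at most $e^{-N_k/16}$. For every value of the remaining signs, (13) gives
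$$\int\Big(\frac{dP_\sigma}{dP^0}\Big)^2dP^0=1+\int_{Z_k}(2\eta-1)^2d\mu\le1+Ch_k^{\beta+\xi}.$$
Now let the data be drawn from $P_\sigma$. By the Cauchy–Schwarz inequality, the probability of $G_{k,n}$ over signs and data is at most
$$\exp\big(-N_k/32+Cnh_k^{\beta+\xi}\big).$$
Since $N_k=s^mt_k^mh_k^{-m}$, this is at most $e^{-N_k/64}$ whenever $n\le c\,t_k^mh_k^{-\Gamma}$, for a small $c$ that does not depend on the method.

The number of such $n$ grows at most geometrically in $k$, while $N_k$ grows at least geometrically. By the Borel–Cantelli lemma, almost surely only finitely many of these events $G_{k,n}$ occur. By Fubini's theorem we can fix signs $\sigma$ for which (11) holds and the last statement holds for almost all data sequences. For $P:=P_\sigma$, (14) gives property 2. ∎

## Appendix A.

This appendix combines the three margin conditions into one noise exponent.

**Lemma 11.** *Under **(M)** we have $P_X(|2\eta-1|\le t)\le Ct^{\beta/\xi-1}$ for all $t>0$.*

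**Proof.** If $\xi=\beta/(q+1)$, the exponent is $q$ and the claim follows from **(M)**. Otherwise $\xi=\zeta<\beta$, and
$$P_X(t/2<|2\eta-1|\le t)\le\frac2t\int_{\{\Delta^\zeta\le c_Mt\}}|2\eta-1|\,dP_X\le Ct^{\beta/\zeta-1}.$$
Sum this bound over $t,t/2,t/4,\dots$, and note that $P_X(X_0)=0$ because $q>0$. ∎

## Appendix B.

This appendix contains three elementary lemmas.

**Lemma 12 (Sample sizes and scales).** *Let $(\varepsilon_n)$ be nonnegative and nonincreasing. For $\Lambda>1$ and $k\ge0$ put $h_k:=\Lambda^{-k}$ and $n_k:=|\{n:\varepsilon_n>h_k^\beta\}|$. Then (3) holds if and only if all $n_k$ are finite and $\sum_k\varphi(n_kh_k^\Gamma)<\infty$.*

**Proof.** Sum $\varphi(nh_k^\Gamma)/n$ over all pairs $(n,k)$ with $\varepsilon_n>h_k^\beta$, in two ways.

For fixed $n$, the terms decay geometrically in $k$ by (2). Their sum is comparable to $\varphi(n\varepsilon_n^{1/\vartheta})/n$, with constants independent of $n$.

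For fixed $k$, the sum runs over $n\le n_k$, and its terms are nondecreasing in $n$ by (2). It diverges if $n_k=\infty$. Otherwise it lies between $\frac18\varphi(n_kh_k^\Gamma)$ and $\varphi(n_kh_k^\Gamma)$, where the lower bound comes from the terms with $n>n_k/2$. ∎

**Lemma 13.** *The class $\mathcal F_N$ has VC dimension at most $C_dN$.*

**Proof.** Take $M\ge N$ points. Any two traces of dyadic cubes on them are nested or disjoint, so there are fewer than $2M$ nonempty traces. There are at most $(2eM/N)^N$ ways to select at most $N$ of these.

A selection divides the covered points into groups of sizes $M_1,\dots,M_N\ge0$, each labelled by one affine function. By Sauer's lemma and the inequality of arithmetic and geometric means, this gives at most $\prod_i(M_i+1)^{d+1}\le(2M/N)^{(d+1)N}$ labellings. Shattering thus requires $2^{M/N}\le(2eM/N)^{d+2}$, which bounds $M/N$. ∎

**Lemma 14 (Profiles).** *For $0<t\le1/16$ there is a continuous, nonincreasing, piecewise affine $w_t:[0,\infty)\to[0,1]$ with $w_t(0)=1$ and $w_t(1/2)=0$, such that $1\le|w_t'|\le1/t$ almost everywhere on $\{w_t>0\}$ and*
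$$t^2\int_{\mathbb R^m}|w_t'(\|z\|_\infty)|^2dz\le C_d\,\varphi(t^m).$$
*For $m\ne2$ it has one positive breakpoint. For $m=2$ its breakpoints sum to at most $1$.*

**Proof.** For $m=1$ take $w_t(r):=(1-2r)_+$. The left side equals $4t^2$. For $m\ge3$ take $w_t(r):=(1-r/t)_+$. The left side equals $(2t)^m$.

For $m=2$ put $J:=\lfloor\frac12\log_2(1/t)\rfloor\ge2$, $r_i:=2^{-i}/J$ for $1\le i\le J$, and $r_{J+1}:=0$. Set $w_t(r_i):=(i-1)/J$, interpolate linearly, and let $w_t$ vanish beyond $r_1$. On $[r_{i+1},r_i]$ we have $1\le|w_t'|\le\min\{2^{i+1},2^J\}\le1/t$. Each of the $J$ pieces contributes at most $4^{i+1}(2r_i)^2=16/J^2$ to the integral. The left side is therefore at most $16t^2/J\le C\varphi(t^2)$. ∎
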